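# Accelerating Voting without Losing Strategyproofness

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying a voting rule to a random sample of the votes preserves the rule's strategyproofness, monotonicity and Pareto efficiency. We observe that the quadratically faster quantum algorithm of Liu, Han, Xia and Yu makes even two-candidate majority manipulable, and we ask whether this loss is necessary. We study *faithful polls*, which replace the profile by a synthetic one in a way that preserves these three axioms exactly, for all rules at once and on every profile.

For any fixed number $k$ of vote types, we construct a faithful poll that makes $O(\log(1/\varepsilon)/\mu)$ quantum queries. Under every rule that depends only on vote frequencies, it gives the correct winner with probability $1-\varepsilon$ whenever the margin of victory is at least a fraction $\mu$ of the electorate. This matches the bound of Liu et al.

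When $k$ grows, faithfulness has a price. For small $\mu$, constant error and large electorates, a faithful poll that can call two-way races needs $\Omega(\min\{\sqrt k/\mu,\,1/\mu^2\})$ queries. We match this bound within a factor $O(\sqrt{\log(1/\mu)})$. All bounds count queries, with arbitrary exact gates between them.

## 1 Introduction

A large election can be decided without reading every vote. If the margin of victory is a fraction $\mu$ of the electorate and the number of candidates is fixed, then $O(1/\mu^2)$ random votes suffice [Bhattacharyya and Dey, 2021]. Sampling also leaves incentives intact. A voter is either ignored or counted as she voted, so if she cannot gain by lying under the original rule, she cannot gain under the sampled rule.

Liu et al. [2023] reduce the cost to $O(1/\mu)$ by estimating the histogram with quantum counting. But the error of quantum counting oscillates with the number being counted. As a result, voting for a candidate can lower that candidate's chance of winning (Proposition 2). Since voters respond to the procedure that is actually run, we ask:

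<p align="center"><b>Can voting be accelerated without giving voters a reason to lie?</b></p>

Small error does not settle this question. To preserve strategyproofness under all rules, a switch from one vote type to another must leave the joint distribution of the remaining counts *exactly* unchanged (Proposition 1). Exact imitation of classical sampling is also ruled out, because it saves at most a factor of two (Section 5).

The answer is yes when the number $k$ of vote types is small, and we locate the point where the speedup of a rule-independent poll ends.

1. For fixed $k$, a faithful poll attains the query bound of Liu et al. (Theorem 1).
2. For every $k$, a faithful poll can be made statistically close to a classical sample of size $N$, at constant error, with $O(\sqrt{kN\log N})$ queries (Theorem 2).
3. The factor $\sqrt k$ is unavoidable for faithful polls, and their speedup disappears once $k\ge 1/\mu^2$ (Theorem 3).

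| | Types | Queries | Preserves strategyproofness |
|---|---|---|---|
| Classical sampling | any $k$ | $O(1/\mu^2)$ | yes |
| Liu et al. [2023] | fixed $k$ | $O(1/\mu)$ | no |
| Theorem 1 | fixed $k$ | $O(1/\mu)$ | yes |
| Theorem 2 | any $k$ | $O(\sqrt{k\log(1/\mu)}/\mu)$ | yes |
| Every faithful poll (Theorem 3) | any $k$ | $\Omega(\min\{\sqrt k/\mu,1/\mu^2\})$ | yes |

*Table 1: The cost of finding the plurality winner at margin $\mu$ with constant error. The last row assumes $\mu\le1/128$ and at least $\mu^{-3}$ voters.*

**Related works and discussions.** We know of no earlier work on the incentives created by quantum winner determination. Walsh and Xia [2012] study voting rules preceded by a classical lottery. Dickey and Casey [2023] study manipulation with quantum ballots, whereas our ballots are classical.

Without incentive constraints, van Apeldoorn [2021] estimates every frequency within $\mu$ using $\tilde O(1/\mu)$ queries, and Rall and Fuller [2023] give nearly unbiased amplitude estimation. Neither guarantees the identities we need. Square-root savings for producing many samples or copies are known in other oracle models [Hamoudi, 2022; Hao et al., 2026], so the point of Theorem 2 is its exact faithfulness. Huang et al. [2026] show that anonymous decision problems admit at most a quadratic speedup.

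We borrow several ideas. Adding a little of a strictly truthful mechanism repairs violated inequalities in Hartline and Lucier [2010], and exact sampling yields exact truthfulness in Dughmi et al. [2017]. Encoding a vector in a plane wave is due to Jordan [2005]. The distribution behind Theorem 1 comes from the additivity of squared Bessel processes and the duality between dimensions 0 and 4 [Pitman and Yor, 1982]. For two types, the underlying approximation problem is classical monotone polynomial approximation [Lorentz and Zeller, 1968]. Theorem 3 uses the adversary method [Ambainis, 2002], and its tradeoff resembles that of multivariate mean estimation [Cornelissen et al., 2022].

## 2 Preliminaries

**VOTING.** Each of $n$ voters casts one of $k\ge2$ types of vote. With $m$ candidates, $k=m!$ for full rankings and $k=m$ for plurality ballots. A profile $x\in[k]^n$ has a frequency vector $p$ in the probability simplex $\Delta$. We write $e_c$ for a unit vector, $|h|=\sum_c h_c$, and $\mathrm{Poi}(j;y)=e^{-y}y^j/j!$.

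A rule $r$ maps frequency vectors to outcomes, or to lotteries over outcomes. Following the analysis of Liu et al., the margin of victory MoV is measured with fractional votes. Thus $\|p'-p\|_1<2\,\mathrm{MoV}/n$ implies $r(p')=r(p)$.

A rule is *strategyproof* if no voter can raise her expected utility by reporting another type. Examples are two-candidate majority and the median on single-peaked preferences. It is *monotone* if raising a candidate in one vote never lowers that candidate's winning probability. Examples are plurality, Borda and Copeland. It is *Pareto efficient* if it never selects an outcome that all voters rank strictly below one and the same alternative.

**Polls.** A *poll of size $N$* is an algorithm that queries $x$ and outputs a histogram $H\in\mathbb N^k$ with $|H|=N$. The announced result is $r(H/N)$. The poll is *faithful* if the following hold on every profile.

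- **(F1)** If nobody casts type $c$, then $H_c=0$ with probability one.
- **(F2)** If one voter changes her vote from $a$ to $b$, then the old and new outputs can be coupled so that $H'=H+J(e_b-e_a)$ for a random integer $J\ge0$.

**Proposition 1.** *A faithful poll preserves strategyproofness, monotonicity and Pareto efficiency of every rule. Conversely, a poll satisfies (F2) if it preserves strategyproofness of every $N$-voter rule under every assignment of weak preferences to the types.*

*Proof.* Each instance of the first two axioms says that changing a vote from some $a$ to some $b$ does not decrease the expectation of a fixed function of the outcome. Apply this $J$ times. By (F1), a preference that is unanimous in $x$ is unanimous in $H$, which gives the third axiom.

For the converse, let type $b$ prefer "yes" to "no", and let all other types be indifferent. If a set $D$ of histograms is downward closed in the coordinates other than $b$, then the rule "yes on $D$" is strategyproof. Hence $\Pr[H'\in D]\ge\Pr[H\in D]$.

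Let $h_-$ denote the coordinates other than $a,b$. Apply this inequality, and its version with $a,b$ exchanged, to $D=\{h_-\le t\}$. It follows that $H_-$ and $H'_-$ have the same law. Now take
$$D=\{h_-\le t,\ h_-\ne t\}\cup\{h_-=t,\ h_a\le j\}.$$
This shows that, given the other coordinates, $H'_a$ is stochastically at most $H_a$, which is (F2). ∎

**Proposition 2.** *Run Algorithm 1 of Liu et al. for two-candidate majority, with one round, $s\ge3$ precision qubits and random tie-breaking. For all sufficiently large $n=2^t$, the resulting rule is not strategyproof.*

*Proof.* Write the first candidate's share as $\sin^2(\pi\varphi)$. The two counters run phase estimation on $\varphi$ and $1/2-\varphi$. The winning probability is continuous in $\varphi$ and independent of $n$.

At $\varphi=1/4+2^{-s}$ both estimates are exact, so the first candidate always wins. At the larger value $\varphi=1/4+\frac32 2^{-s}$, each counter independently reports $n/2$ with probability at least
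$$\big(2^{s}\sin(\tfrac32\pi2^{-s})\big)^{-2}\ge \frac{4}{9\pi^2}.$$
The first candidate then loses with probability at least $8/(81\pi^4)$. So for large $n$, some additional vote for that candidate lowers its winning probability. ∎

**QUANTUM COMPUTATION.** A query applies $|i,c\rangle\mapsto|i,c+x_i \bmod k\rangle$ or its inverse, possibly controlled. Operations independent of $x$ are free, and query bounds hold in the worst case. An algorithm with known success probability $\kappa$ can be made to succeed with certainty using $O(1/\sqrt\kappa)$ calls [Brassard et al., 2002, Theorem 4]. That construction preserves the output distribution conditioned on success.

Let $\Omega_4=\{p\in\mathbb R^k_{\ge0}:|p|\le4\}$, and let $\|f\|_K$ be the supremum of $|f|$ on $K$. Throughout, $\psi=(\pm\sqrt{p_1},\dots,\pm\sqrt{p_k})$ has independent uniform signs. The next two lemmas are proved in Appendix A.

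**Lemma 1.** *Let $Q_1,\dots,Q_k$ be Hermitian matrices with $\sum_cQ_c^2\preceq R^2I$, and put $Q(\psi)=\sum_c\psi_cQ_c$. Let $v$ be a unit vector, and let $E_h\succeq0$ satisfy $\sum_hE_h\preceq I$. Let $g$ be a complex polynomial of degree at most $d$ with $|g|\le1/4$ on $[-2R,2R]$. Then an $O(d)$-query algorithm outputs $h$ with probability*
$$A_h(p)=\mathbb E_\psi\big\|E_h^{1/2}g(Q(\psi))v\big\|^2$$
*and otherwise fails. Each $A_h$ is a polynomial in $p$ of degree at most $d$.*

On $\Omega_4$ we have $\|Q(\psi)\|\le2R$, by Cauchy–Schwarz. Suppose $8g$ is the degree-$d$ Taylor polynomial of $y\mapsto e^{-i\tau y}$, with $d\ge11\tau R$. Its error on $[-2R,2R]$ is at most $2^{-d}$, so Lemma 1 applies and
$$\Big|A_h(p)-\tfrac1{64}\mathbb E_\psi\big\|E_h^{1/2}e^{-i\tau Q(\psi)}v\big\|^2\Big|\le2^{-d}\qquad(p\in\Omega_4).\tag{1}$$

**Lemma 2.** *Let $f$ be a real polynomial of degree at most $d$ with $\|f\|_{\Omega_4}\le(2d+1)^{-2k}/32$. Then $O(d)$ queries suffice to toss a coin with heads probability exactly $\frac12+f(p)$.*

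**Markov's inequality.** On a convex body $K$ of minimal width $w$, a real polynomial $f$ of degree at most $j$ has gradient norm at most $4j^2\|f\|_K/w$ [Wilhelmsen, 1974]. The simplex $\{p\in\mathbb R^l_{\ge0}:|p|\le t\}$, with $l\le k$ and $t\ge1$, has width at least $1/\sqrt k$. Together with the mean value theorem, this gives:

**(M)** *On such a simplex, taking a partial derivative of $f$, or dividing $f$ by a coordinate that divides it, multiplies its supremum norm by at most $4\sqrt k\,j^2$.*

## 3 Faithful Quantum Polling Algorithm

**Formal definition.** We first produce a histogram in
$$\mathcal G=\{h\in\mathbb N^k:N\le|h|\le4N\},\qquad|\mathcal G|\le(5N)^k,$$
and then discard the surplus votes. For types $a\ne b$, an *$ab$-line* is a maximal subset of $\mathcal G$ on which $h_a+h_b$ and all other coordinates are constant. An *upper part* of the line is a subset of the form $\{h_b\ge j\}$.

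Put $\partial_{ab}=\partial/\partial p_b-\partial/\partial p_a$ and $p^S=\prod_{c\in S}p_c$. For a family $F=(F_h)_{h\in\mathcal G}$ of real analytic functions of $p$, write $F_U=\sum_{h\in U}F_h$. The family is

- *supported* if $F_h(p)=0$ whenever $p_c=0<h_c$;
- *balanced* if $\partial_{ab}F_\ell=0$ for all $a\ne b$ and all $ab$-lines $\ell$;
- *monotone* if $\partial_{ab}F_U\ge0$ on $\Delta$ for all upper parts $U$ of all $ab$-lines.

Output probabilities with these three properties satisfy (F1) and (F2), by the monotone coupling on each line.

Algorithm 1 takes two nearby supported families of polynomials. The family $A$ can be sampled but need not be balanced. The family $B$ is balanced but may take negative values.

> **Algorithm 1: Faithful Quantum Poll**
>
> **Inputs:** a sampler with output probabilities $A_h(p)$, a family $B$, and $\gamma\in(0,1/4]$.
>
> 1. One trial proceeds as follows.
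>    - With probability $1/2$, run the sampler.
>    - With probability $\gamma$, choose $w\in\mathcal G$ uniformly and read the types $t_1,\dots,t_k$ of $k$ independent random voters. Toss a coin. It is fair unless $t_c=c$ for all $c\in\operatorname{supp}w$, in which case its heads probability is $\frac12+f_w(p)$, where
>    $$f_w=\frac{|\mathcal G|}{2\gamma}\cdot\frac{B_w-A_w}{p^{\operatorname{supp}w}}.$$
>    Return $\sum_cw_ce_{t_c}$ on heads, and fail on tails.
>    - With the remaining probability, fail.
> 2. Apply exact amplitude amplification to the trial, obtaining $h\in\mathcal G$.
> 3. **Output** the histogram of $N$ votes drawn from $h$ without replacement.

**Correct the sampler.** The second branch has two jobs. The bias of its coin replaces $A$ by $B$, which restores the required equalities. The fair part of the coin adds a classical poll in which every voter has strictly positive influence, which restores the inequalities. Each $f_w$ is a polynomial because $A$ and $B$ are supported.

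## 4 Theoretical Analysis of Faithful Quantum Polling

We state the two upper bounds first. Both follow from Lemma 3, with different choices of $A$ and $B$.

**Theorem 1 (fixed number of types).** *Fix $k\ge2$, and let $\mu,\varepsilon\in(0,1/2]$. There is a poll of some size $N$ with the following properties.*

1. *It is faithful.*
2. *On every profile, $\Pr[\|H/N-p\|_1\le\mu]\ge1-\varepsilon$. Hence $\Pr[r(H/N)=r(p)]\ge1-\varepsilon$ for every rule $r$ and profile with $\mathrm{MoV}\ge\mu n$.*
3. *It makes $O_k(\log(1/\varepsilon)/\mu)$ queries.*

For constant $\varepsilon$ and large $n$, this is optimal even without faithfulness [Nayak and Wu, 1999].

**Theorem 2 (any number of types).** *Let $k,N\ge2$ and $\delta\in(0,1/2]$. There is a faithful poll of size $N$ whose output, on every profile, is within total variation distance $\delta$ of the histogram of $N$ votes sampled with replacement. It makes*
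$$O\Big(\min\Big\{N,\ \sqrt{N\big(k\log N+\log(1/\delta)\big)}\Big\}\Big)$$
*queries, with an absolute implied constant.*

Theorem 2 is proved in Appendix B.

**Lemma 3 (guarantee of Algorithm 1).** *Let $k,N,d\ge2$ and $\delta,\kappa\in(0,1]$, and put $\eta=\delta\kappa(kdN)^{-6k}$. Assume the following.*

1. *$F$ is a monotone family that is nonnegative and has total $\kappa$ on $\Delta$.*
2. *$A$ and $B$ are supported families of polynomials of degree at most $d$. The family $A$ has an $O(d)$-query sampler, $B$ is balanced, and $\|A_h-B_h\|_{\Omega_4}\le\eta$ for all $h$.*
3. *On $\Delta$ we have $F_h-B_h=\sum_{j\ge1}D_{h,j}$. Here $(D_{h,j})_h$ is a supported family of polynomials of degree at most $j$, and $\sum_jj^{2k}\|D_{h,j}\|_\Delta\le\eta$ for all $h$.*

*Then Algorithm 1 with $\gamma=\delta\kappa/4$ is faithful and makes $O((d+k)/\sqrt\kappa)$ queries. Its output is within total variation distance $\delta$ of drawing $h$ from $F(p)/\kappa$ and keeping $N$ random votes.*

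*Proof.* By (M),
$$\|f_w\|_{\Omega_4}\le\frac{(5N)^k}{2\gamma}(4\sqrt k\,d^2)^k\eta\le\frac{(2d+1)^{-2k}}{32},$$
so Lemma 2 supplies the coin.

Let $\sigma$ be the law of $\sum_cw_ce_{t_c}$. It is supported, balanced and monotone. Given $w$, the coin is biased with probability $p^{\operatorname{supp}w}$, and in that case the proposed histogram is $w$. A trial therefore returns $h$ with probability exactly
$$q_h=\tfrac12A_h+\tfrac\gamma2\sigma_h+\tfrac12(B_h-A_h)=\tfrac12(B_h+\gamma\sigma_h).$$
This family is supported and balanced.

To prove monotonicity, let $U$ be a nonempty proper upper part of an $ab$-line. Let $S$ be the set of types other than $a,b$ that occur on the line. By the product rule, $\partial_{ab}\sigma_U$ is the sum over $i$ of the probability that changing $t_i$ from $a$ to $b$ moves the histogram into $U$. Such a change never moves it out of $U$.

Consider $i=a$. The change enters $U$ if $w$ is the endpoint of the line with $w_b=0$ and $t_c=c$ for all $c\in S$. Hence
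$$\partial_{ab}\sigma_U\ge p^S/|\mathcal G|.$$

Now eliminate $p_a$ on $\Delta$, so that $\partial_{ab}$ becomes a partial derivative. For $h\in U$, both $D_{h,j}$ and $\partial_{ab}D_{h,j}$ are divisible by $p^S$. At most $k$ applications of (M) to each term give
$$|\partial_{ab}(F_U-B_U)|\le|\mathcal G|(4\sqrt k)^k\eta\,p^S\le\gamma p^S/|\mathcal G|.$$
The same bound justifies differentiating the series term by term. Since $F$ is monotone, so is $q$.

Balance implies that $\sum_hq_h$ is a constant on $\Delta$, known in advance. Since $|\mathcal G|\eta\le\gamma$, this constant is at least $\kappa/2$. Step 2 thus samples the normalization of $q$ exactly, at the stated cost. We have $\|2q-F\|_1\le2\gamma$, so the normalizations of $q$ and $F$ are within distance $2\gamma/\kappa\le\delta$.

Step 3 preserves (F1). It also preserves (F2): list two coupled histograms so that they differ only by changes from $a$ to $b$, and keep the same positions in both. ∎

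*Proof of Theorem 1.* All constants may depend on $k$. For sufficiently large $C$ and $C'$, put
$$R=C\sqrt{\ln(1/\varepsilon)},\qquad N=\lceil C'R^2/\mu^2\rceil,\qquad\tau=\sqrt{2N}.$$
We build an ideal poll that is exactly faithful and whose amplitudes contain only frequencies of size $O(\tau R)$ as functions of $\psi$. We then apply Lemma 3.

**Step 1: the ideal poll.** Let $z\mapsto\omega(\|z\|^2)$ be the real unit vector in $L^2(\mathbb R^{4k})$ whose Fourier transform is a positive multiple of $e^{-\|\xi\|^2/2}\mathbf 1[\|\xi\|\le R]$. By Plancherel's theorem, it is within $O(e^{-R^2/4})$ of the normalization of $e^{-\|z\|^2/2}$. Hence
$$\int_{\|z\|>R}\omega(\|z\|^2)^2\,dz\le\varepsilon/8.\tag{2}$$

Give $\mathbb R^4\times\{0,1\}$ Lebesgue measure on each copy of $\mathbb R^4$. For a parameter $t\in\mathbb R$, define three functions on this space:
$$(y,\rho,\nu)=\begin{cases}\big(0,\ \|z\|^2+t^2,\ 1\big)&\text{at }(z,0),\\[2pt] \big(\|z\|^2,\ \|z-te_1\|^2,\ t/\|z\|\big)&\text{at }(z,1).\end{cases}$$
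We claim that for $\theta>0$ and $\beta\ge0$,
$$\frac1{\pi^2}\int\nu^2e^{-\theta\rho-\beta y}=\frac{\mathcal E}{\theta^2},\qquad\text{where }\ \mathcal E=\exp\Big(-\frac{t^2\theta\beta}{\theta+\beta}\Big).\tag{3}$$

Copy $0$ contributes $\theta^{-2}e^{-\theta t^2}$, which settles the case $t=0$. On copy $1$, completing the square gives
$$e^{-\theta\rho-\beta y}=\mathcal Ee^{-(\theta+\beta)\|z-z_0\|^2},\qquad z_0=\frac{\theta te_1}{\theta+\beta}.$$
By Newton's shell theorem in $\mathbb R^4$, the mean of $\|z\|^{-2}$ over the sphere $\|z-z_0\|^2=v$ is $1/\max\{v,\|z_0\|^2\}$. So copy $1$ contributes
$$t^2\mathcal E\int_0^\infty\frac{ve^{-(\theta+\beta)v}\,dv}{\max\{v,\|z_0\|^2\}}=\frac{\mathcal E}{\theta^2}\Big(1-e^{-\theta^2t^2/(\theta+\beta)}\Big)=\frac{\mathcal E-e^{-\theta t^2}}{\theta^2}.$$
This proves (3).

For $u\in\mathbb R^k$, define a function on $\mathcal Z=(\mathbb R^4\times\{0,1\})^k$ by
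$$\phi_u=\omega(\rho_1+\dots+\rho_k)\prod_c\nu_c,$$
where coordinate $c$ uses the parameter $t=u_c$. By (3) with $\beta=0$, the image under $\rho$ of the measure with density $\nu^2$ does not depend on $t$. Comparing with $u=0$, we find that $\phi_u^2$ is a probability density. Under this density, $\sum_c\rho_c$ has the same law as $\|z\|^2$ under $\omega(\|z\|^2)^2$.

The ideal poll sets $u=\tau\psi$, draws a point with density $\phi_u^2$, and then draws independent Poisson counts $h_c$ with means $y_c$. Let $G_h(p)$ be the probability of $h$. By reflection, it does not depend on the signs in $\psi$.

**Step 2: $G$ is supported, balanced and monotone.** If $p_c=0$, then $\nu_c$ vanishes on copy $1$. Thus $y_c=0$ almost surely, and $G$ is supported.

Fix $a\ne b$. On coordinates $a$ and $b$, consider the measure with density $\nu_a^2\nu_b^2\,\mathrm{Poi}(i;y_a)\mathrm{Poi}(j;y_b)$. Let $M_{ij}$ be its image under $\rho_a+\rho_b$, and let hats denote Laplace transforms in $\theta$. With $\beta_c=1-\zeta_c$, identity (3) gives
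$$\sum_{i,j}\widehat M_{ij}\,\zeta_a^i\zeta_b^j=\pi^4\theta^{-4}\mathcal E_a\mathcal E_b.$$
Since $u_c^2=\tau^2p_c$, applying $\partial_{ab}$ to the right side gives
$$(\zeta_b-\zeta_a)\cdot\frac{\pi^4\tau^2}{\theta^2}\cdot\frac{\mathcal E_a}{\theta+\beta_a}\cdot\frac{\mathcal E_b}{\theta+\beta_b}.\tag{4}$$
The factors after $\zeta_b-\zeta_a$ have positive integral representations:
$$\frac1{\theta^2}=\int_0^\infty ve^{-\theta v}dv,\qquad\frac{\mathcal E_c}{\theta+\beta_c}=\frac1\pi\int_{\mathbb R^2}e^{-\theta\|z-u_ce_1\|^2}\sum_i\mathrm{Poi}(i;\|z\|^2)\,\zeta_c^i\,dz.$$
So (4) equals $(\zeta_b-\zeta_a)\sum_{i,j}\widehat V_{ij}\zeta_a^i\zeta_b^j$ for nonnegative measures $V_{ij}$ depending on $p$. Comparing coefficients,
$$\partial_{ab}\widehat M_{ij}=\widehat V_{i,j-1}-\widehat V_{i-1,j},$$
where a term with a negative index is zero. Along the line $i+j=l$ this telescopes:
$$\partial_{ab}\sum_{j=j_0}^l\widehat M_{l-j,j}=\widehat V_{l-j_0,\,j_0-1}.$$

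Integrate along a segment in direction $e_b-e_a$ and use uniqueness of Laplace transforms. The increment of $\sum_{j\ge j_0}M_{l-j,j}$ is a nonnegative measure, and it is zero when $j_0=0$. The line sums and upper-part sums of $G$ are integrals of these measures against a nonnegative function that does not depend on $p_a$ or $p_b$. That function is obtained by integrating out the other coordinates. Hence $G$ is balanced and monotone throughout $\mathbb R^k_{\ge0}$. Step 4 will show that it is analytic.

**Step 3: accuracy.** On both copies, $(\sqrt{y_c}-|u_c|)^2\le\rho_c$. By (2), with probability at least $1-\varepsilon/8$ we have $\|\sqrt y-\tau\sqrt p\|_2\le R$. In that case Cauchy–Schwarz gives
$$\|y-\tau^2p\|_1\le R(2\tau+R)\le\mu\tau^2/4.$$
It follows that $|y|\in[7N/4,9N/4]$ and $\big\|y/|y|-p\big\|_1\le\mu/2$.

Given such a $y$, we have $h\in\mathcal G$ except with probability $e^{-\Omega(N)}$. Conditioned on that, the $N$ retained votes are independent draws from $y/|y|$. By Hoeffding's inequality and a union bound over subsets of $[k]$, their frequencies have $\ell_1$ error above $\mu/2$ with probability at most $2^ke^{-N\mu^2/8}$.

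These three failure probabilities sum to at most $\varepsilon/4$. So $\Pr[h\in\mathcal G]\ge1/2$, and conditioned on $h\in\mathcal G$ the error exceeds $\mu$ with probability at most $\varepsilon/2$.

**Step 4: $G$ is a measurement of a plane wave.** Fix a point of $\mathcal Z$. Then $\sum_c\rho_c=\|u-u^0\|^2+c_0$ for some $u^0\in\mathbb R^k$ and $c_0\ge0$. Thus $u\mapsto\omega(\sum_c\rho_c)$ is the restriction of $\omega(\|z\|^2)$ to an affine subspace of $\mathbb R^{4k}$. It has bounded derivatives, and its Fourier transform is supported in the ball of radius $R$. Multiplying by $\prod_c\nu_c$, a monomial in $u$, does not enlarge that support.

Fix a Schwartz function $\chi_0$ on $\mathbb R^k$ of unit $L^2$ norm, with Fourier support in the unit ball. Put $\chi(v)=R^{k/2}\chi_0(Rv)$. Define $\mathcal S:L^2(\mathbb R^k)\to L^2(\mathbb R^k\times\mathcal Z)$ by
$$(\mathcal Sf)(v,\cdot)=\int f(u)\,\chi(v-u)\,\phi_u\,du.$$
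Each $\phi_u$ is a unit vector, so Young's convolution inequality gives $\|\mathcal S\|\le\|\chi\|_1=O(R^{-k/2})$.

Let $\mathbb B\subset\mathbb R^k$ be the ball of radius $2R$, and let
$$K_u(u')=(2\pi)^{-k}\int_{\mathbb B}e^{i\xi\cdot(u'-u)}d\xi.$$
At almost every point of $\mathcal Z$, the function $u\mapsto\chi(v-u)\phi_u$ is Schwartz with Fourier support in $\mathbb B$. It is therefore reproduced by $K_u$, which means
$$\mathcal SK_u=\chi(\cdot-u)\otimes\phi_u.$$

Give $\mathbb B$ the uniform probability measure. The inverse Fourier transform from $L^2(\mathbb B)$ to $L^2(\mathbb R^k)$ has norm $O(R^{k/2})$ and sends $e^{-i\xi\cdot u}$ to $K_u$. Composing it with $\mathcal S$ gives a map $\mathcal S'$ of norm $\alpha=O(1)$ with
$$\mathcal S'e^{-i\xi\cdot u}=\chi(\cdot-u)\otimes\phi_u.$$

For $h\in\mathcal G$, let $\Pi_h$ be multiplication by $\prod_c\mathrm{Poi}(h_c;y_c)$, which does not depend on $u$. Put $E_h=\alpha^{-2}\mathcal S'^*\Pi_h\mathcal S'$. Then $E_h\succeq0$, $\sum_hE_h\preceq I$, and for every choice of signs,
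$$F_h(p):=\frac{G_h(p)}{64\alpha^2}=\frac1{64}\big\|E_h^{1/2}e^{-i\tau\xi\cdot\psi}\big\|^2.\tag{5}$$
By Steps 2 and 3, $F$ has constant total $\kappa=\Omega(1)$ on $\Delta$.

**Step 5: the families $A$ and $B$.** Let $d=\lceil C''\tau R\rceil$ with $C''\ge22$. Apply Lemma 1 on the subspace of $L^2(\mathbb B)$ consisting of polynomials of degree at most $d$. Take $v=1$, and compress $E_h$ and multiplication by $\xi_c$ to this subspace. The latter operators are the $Q_c$. They satisfy $\sum_cQ_c^2\preceq4R^2I$ and $g(Q(\psi))1=g(\xi\cdot\psi)$. With the Taylor polynomial of (1), we obtain a family $A$ with $\|A_h-F_h\|_{\Omega_4}\le2^{-d}$.

If $p_c=0<h_c$, then (5) shows that $E_h$ annihilates $e^{-it\xi\cdot\psi}$ for all real $t$. Differentiating in $t$ shows that it annihilates every power of $\xi\cdot\psi$. So $A$ is supported.

By (5), $F_h$ is entire and even in each $\psi_c$, so it is a power series in $p$. Let $F_{h,j}$ be its homogeneous part of degree $j$. These parts inherit the properties of being supported and balanced. Since $|\xi\cdot\psi|\le4R$ on $\Omega_4$, expanding the exponentials in (5) gives
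$$\|F_{h,j}\|_{\Omega_4}\le\frac{(8\tau R)^{2j}}{(2j)!}\le2^{-j}\qquad(j>d).$$
Put $B_h=\sum_{j\le d}F_{h,j}$. Let $D_{h,j}=F_{h,j}$ for $j>d$, and $D_{h,j}=0$ otherwise.

Both errors in Lemma 3 are now $O(d^{2k}2^{-d})$. Take $\delta=\varepsilon/2$. We have $N\le d^2$ and $d\ge C''\ln(1/\varepsilon)$, so both errors are below $\eta$ when $C''$ is large. Lemma 3 and Step 3 give the theorem, with $O(d)=O(\log(1/\varepsilon)/\mu)$ queries. ∎

## 5 Comparing Faithful Quantum and Classical Polls

**Why not reproduce a classical poll exactly?** Suppose that on every profile, $H$ has the law of $\sum_iw_ie_{x_i}$, where the random weights $w\in\mathbb N^n$ are independent of $x$. On profiles with two types,
$$\Pr[H=Ne_1]=\mathbb E_w\prod_{i:w_i>0}\mathbf 1[x_i=1].$$
This multilinear polynomial has nonnegative coefficients, so its degree is the largest possible support size of $w$. A $T$-query algorithm has output probabilities of degree at most $2T$ [Beals et al., 2001]. Hence $\delta=0$ in Theorem 2 would cost at least $N/2$ queries when $n\ge N$.

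**When can a faithful poll be accelerated?** Without faithfulness, $\tilde O(1/\mu)$ queries estimate all $k$ frequencies within $\mu$ [van Apeldoorn, 2021]. A faithful poll cannot do this for large $k$. It pays for all $k$ permitted types even if accuracy is required only when two of them are used.

**Theorem 3.** *Let $k\ge2$, $0<\mu\le1/128$ and $n\ge\mu^{-3}$. Consider a faithful poll on $k$ types, of any size. Suppose that for all $a\ne b$, it satisfies $\Pr[H_a>H_b]\ge2/3$ whenever all votes are of type $a$ or $b$ and $p_a\ge\frac12+\mu$. Then it makes $\Omega(\min\{\sqrt k/\mu,\,1/\mu^2\})$ queries.*

Theorem 2 with $N=\Theta(1/\mu^2)$ and small constant $\delta$ matches this within a factor $O(\sqrt{\log(1/\mu)})$. Indeed, the frequencies of $N$ independent votes have mean squared $\ell_2$ error at most $1/N$, so that poll estimates all frequencies within $\mu/2$ with probability at least $2/3$.

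*Proof.* **Step 1: the poll is accurate for every set of types.** Let $S$ be a nonempty proper subset of $[k]$, and choose $a\in S$ and $b\notin S$. One vote at a time, replace every type in $S$ by $a$ and every other type by $b$. By (F2), the law of $H(S)=\sum_{c\in S}H_c$ never changes. By (F1), at the end $H(S)=H_a=N-H_b$. So on every profile,
$$p(S)\ge\tfrac12+\mu\quad\Longrightarrow\quad\Pr[H(S)>N/2]\ge\tfrac23.\tag{6}$$

**Step 2: the output reveals many hidden signs.** Let $L=\min\{\lfloor k/2\rfloor,\lfloor(128\mu)^{-2}\rfloor\}$. Form $L$ blocks of $n_0=2\lfloor n/(2L)\rfloor$ voters each. The remaining voters, fewer than $2L\le\mu n$, cast a fixed type. Choose $\beta\in[32\mu\sqrt L,64\mu\sqrt L]$ with $\beta n_0$ an integer. This is possible because $n_0\ge1/\mu$, and we have $\beta\le1/2$.

Draw $z\in\{\pm1\}^L$ uniformly. Block $j$ uses two types of its own, $(j,+)$ and $(j,-)$. A uniformly random set of $(\frac12+\beta z_j)n_0$ of its voters casts $(j,+)$. For $v\in\{\pm1\}^L$, let $S_v=\{(j,v_j):j\le L\}$. Then
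$$\big|p(S_v)-\tfrac12-\beta\langle v,z\rangle/L\big|\le\mu.$$

Let $g(v)=\operatorname{sign}(H(S_v)-N/2)$ and $\hat z_j=\mathbb E_v[g(v)v_j]$, with $v$ uniform. The vector $\hat z$ is a function of $H$, and $\sum_j\hat z_j^2\le1$ by Parseval's identity.

If $|\langle v,z\rangle|\ge\sqrt L/16$, then (6) applies to $S_v$ or to its complement, so $\mathbb E_H[g(v)]\langle v,z\rangle\ge|\langle v,z\rangle|/3$. Hölder's inequality with the second and fourth moments gives $\mathbb E_v|\langle v,z\rangle|\ge\sqrt{L/3}$. Therefore
$$\mathbb E\langle\hat z,z\rangle\ge\frac13\sqrt{\frac L3}-\frac43\cdot\frac{\sqrt L}{16}\ge\frac{\sqrt L}{10}.\tag{7}$$

**Step 3: revealing the signs takes many queries.** Given the random profile $x$, choose a block $j$ uniformly. Obtain $x'$ by switching $2\beta n_0$ uniformly chosen majority votes of that block to its other type. This reverses $z_j$, and $(j,x,x')$ has the same law as $(j,x',x)$. Given $x$, each voter is switched with probability at most $4\beta/L$.

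Purify the $T$-query poll and write $\Psi_x$ for its state. Let $P_i$ project onto querying voter $i$. One query changes $\langle\Psi_x,\Psi_{x'}\rangle$ by at most
$$\sum_{i:x_i\ne x'_i}\big(\|P_i\Psi_x\|^2+\|P_i\Psi_{x'}\|^2\big),$$
whose expectation is at most $8\beta/L$. So the final states satisfy $\mathbb E\|\Psi_x-\Psi_{x'}\|^2\le16\beta T/L$.

Let $Z_j$ be the observable that reports $\hat z_j$. Since $j$ is independent of $x$, we have $\mathbb E\|Z_j\Psi_x\|^2\le1/L$, and likewise for $x'$. By symmetry and Cauchy–Schwarz,
$$\frac{\mathbb E\langle\hat z,z\rangle}L=\frac12\,\mathbb E\Big[z_j\big(\langle\Psi_x,Z_j\Psi_x\rangle-\langle\Psi_{x'},Z_j\Psi_{x'}\rangle\big)\Big]\le\frac{4\sqrt{\beta T}}L.$$
With (7), this gives $T\ge L/(1600\beta)=\Omega(\sqrt L/\mu)$, as required. ∎

## 6 Conclusions and Future Works

For a fixed number of candidates, the quadratic query speedup is compatible with exact preservation of strategyproofness, monotonicity and Pareto efficiency. With many vote types, a faithful poll loses a factor of about $\sqrt k$, until it is no faster than classical sampling.

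We have not closed the gap of $\sqrt{\log(1/\mu)}$ between Theorems 2 and 3. Theorem 3 concerns polls that serve all rules, so an algorithm designed for one particular rule may do better. Our constructions also use arbitrary exact gates. Their gate complexity, and what remains of the axioms under hardware noise, are open.

## Appendix A Implementation of the Quantum Subroutines

A circuit *block-encodes* a matrix if it applies that matrix when its ancillas start and end in a fixed state. We use Theorem 56 of Gilyén et al. [2019] in the following form. Given a block-encoding of a Hermitian contraction $Y$, and a real polynomial $g$ of degree $d$ with $|g|\le1/2$ on $[-1,1]$, one can block-encode $g(Y)$ exactly with $O(d)$ calls. Averaging two such circuits handles complex $g$ with $|g|\le1/4$.

*Proof of Lemma 1.* Use one *slot* $\mathbb C^n\oplus\mathbb C|\bot\rangle$ for each type. Put $|u_c\rangle=n^{-1/2}\sum_{i:x_i=c}|i\rangle$, a vector of norm $\sqrt{p_c}$.

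One query prepares $\sum_c|u_c\rangle|c\rangle$ in two ancillas. Controlled on $c$, swap the first ancilla with slot $c$, and then project that ancilla onto $|\bot\rangle$. Finally apply $R^{-1}\sum_c\langle c|\otimes Q_c$. This map is a contraction independent of $x$, so it can be block-encoded without queries. Altogether we have block-encoded
$$R^{-1}\sum_cQ_c\otimes\big(|u_c\rangle\langle\bot|\big)_{\text{slot }c}.$$
Averaging with the adjoint block-encodes $(2R)^{-1}\sum_cQ_c\otimes Y_c$, where $Y_c=|u_c\rangle\langle\bot|+|\bot\rangle\langle u_c|$ acts on slot $c$.

Apply $g(\sum_cQ_c\otimes Y_c)$ to $v\otimes|\bot\rangle^{\otimes k}$ and measure with the operators $E_h$. Declare failure on every other outcome. The $Y_c$ commute, and in the state $|\bot\rangle^{\otimes k}$ their eigenvalues are independent and uniform on $\pm\sqrt{p_c}$. This gives the stated probabilities.

Before averaging over signs, the probability of $h$ is a polynomial of degree at most $2d$ in $\psi$. Averaging leaves only the monomials that are even in every coordinate. The result has degree at most $d$ in $p$. ∎

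*Proof of Lemma 2.* Put $\tilde f(y)=32f(4y_1^2,\dots,4y_k^2)$. This polynomial has degree at most $2d$ and is bounded by $(2d+1)^{-2k}$ on the unit ball. Let $C_j$ be the Gegenbauer polynomial of degree $j$ and index $k/2$. The reproducing formula on the ball [Xu, 2007, Proposition 3.1] gives
$$\tilde f(y)=\mathbb E_v\,g_v(v\cdot y),\qquad g_v(t)=\sum_{j=0}^{2d}\frac{2j+k}k\,\mathbb E_z\big[\tilde f(z)C_j(v\cdot z)\big]\,C_j(t).$$
Here $v$ is uniform on the unit sphere and $z$ is uniform in the unit ball. On $[-1,1]$ we have $|C_j|\le\binom{j+k-1}j\le(j+1)^{k-1}$. Also $(2j+k)/k\le j+1$. Hence $|g_v|\le1$ on $[-1,1]$. By Carathéodory's theorem, we may replace the law of $v$ by one with finite support.

Draw $v$ and a uniform sign. Run Lemma 1 with the scalars $Q_c=v_c/2$, with $R=1/2$, a single output, and the polynomial $(1\pm g_v)/8$. For the plus sign, report heads on success. For the minus sign, report heads on failure. The heads probability is
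$$\frac12+\frac1{32}\,\mathbb E_{v,\psi}\,g_v(v\cdot\psi/2)=\frac12+\frac1{32}\,\mathbb E_\psi\tilde f(\psi/2)=\frac12+f(p).\qquad∎$$

## Appendix B Proof of Theorem 2

Let $\Lambda=C_0(k\ln N+\ln(1/\delta))$, where $C_0\ge1$ will be chosen last. All other constants are absolute and independent of $C_0$. If $\Lambda\ge N$, use the classical poll. So assume $\Lambda<N$, which implies $k<2N$.

Put $\lambda=2N$, $\tau=\sqrt\lambda$, and $d=\lceil C_1\sqrt{N\Lambda}\rceil$ with $C_1$ large. In particular, $2^{-d}\le e^{-\Lambda}$. Take
$$F_h(p)=\tfrac1{64}\prod_c\mathrm{Poi}(h_c;\lambda p_c).$$
This family is supported. It is balanced and monotone, because $h_a+h_b$ is Poisson and $h_b$ is binomial given that sum. Its total on $\Delta$ is $\kappa=\Omega(1)$. Drawing from $F/\kappa$ and keeping $N$ votes gives exactly $N$ independent samples from $p$.

We construct $A$ and $B$ within $2e^{-\Lambda}$ of $F$ on $\Omega_4$.

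**Step 1: a supported sampler.** On $\mathbb C^{M+1}$, let $X|j\rangle=\sqrt j\,|j-1\rangle+\sqrt{j+1}\,|j+1\rangle$, where $|M+1\rangle=0$. For $M=\infty$, this is the position operator of an oscillator. It has a standard Gaussian distribution in the state $|0\rangle$, and
$$|\langle j|e^{-itX}|0\rangle|^2=\mathrm{Poi}(j;t^2)\tag{8}$$
by the formula for coherent states [Glauber, 1963].

The entries of $X^l|0\rangle$ and $X^l|2\rangle$ are nonnegative and increase to their untruncated values as $M$ grows. Hence, for large finite $M$, (8) holds to any desired accuracy for all $|t|\le2\tau$. Since $|2\rangle=(X^2-1)|0\rangle/\sqrt2$, Gaussian integration also shows that $e^{\theta X^2}|0\rangle$ and $e^{\theta X^2}|2\rangle$ have norm $O(1)$ for $0\le\theta\le1/8$, uniformly in $M$.

We need to truncate $k$ oscillators jointly while keeping an unused one exactly in the state $|0\rangle$. Put
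$$V=\sqrt2\big(|0\rangle\langle2|+|2\rangle\langle0|\big),\qquad W=X^2-V+2I.$$
Then $W\succeq X^2$ and $W|0\rangle=3|0\rangle$. Let $P$ be the spectral projector of $\sum_cW_c$ onto $[0,R^2]$, where $R^2=C\Lambda\ge3k$. Apply Lemma 1, with the Taylor polynomial of (1), to
$$Q_c=PX_cP,\qquad v=|0\rangle^{\otimes k},\qquad E_h=|h\rangle\langle h|.$$
This is allowed because $\sum_cQ_c^2\preceq P(\sum_cX_c^2)P\preceq R^2I$. Call the resulting family $A$. If $p_c=0$, then $Q(\psi)$ commutes with the projector $|0\rangle\langle0|$ on oscillator $c$. So $A$ is supported.

To bound the effect of $P$, let $\varphi=e^{-itX}|0\rangle$ for any real $t$. Use the identity
$$e^{\theta(X^2-V)}\varphi=e^{\theta X^2}\varphi-\int_0^\theta e^{(\theta-s)X^2}Ve^{s(X^2-V)}\varphi\,ds.$$
For $\theta\le1/8$, both $\|e^{\theta X^2}\varphi\|=\|e^{\theta X^2}|0\rangle\|$ and $\|e^{\theta X^2}V\|$ are $O(1)$. Grönwall's inequality gives $\|e^{W/8}\varphi\|\le C_2$.

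Put $X(\psi)=\sum_c\psi_cX_c$. The product state $\Psi_t=e^{-itX(\psi)}v$ therefore satisfies
$$\|(I-P)\Psi_t\|\le C_2^ke^{-R^2/8}.$$
For $p\in\Omega_4$ we have $\|PX(\psi)\|\le2R$, and
$$\frac d{dt}P\Psi_t=-iQ(\psi)P\Psi_t-iPX(\psi)(I-P)\Psi_t.$$
Since $Pv=v$, integration gives
$$\|e^{-i\tau Q(\psi)}v-\Psi_\tau\|\le(1+2R\tau)C_2^ke^{-R^2/8}\le e^{-\Lambda}$$
for large $C$, because $\Lambda\ge k\ln N$. Together with (1) and (8), this yields $\|A_h-F_h\|_{\Omega_4}\le2e^{-\Lambda}$.

**Step 2: a balanced approximation.** For complex $\zeta_c$ with $|\zeta_c|<1$, put $\beta_c=\lambda(1-\zeta_c)$. Then $\operatorname{Re}(1/\beta_c)\ge1/(2\lambda)$. The number $64F_h$ is the coefficient of $\zeta^h$ in
$$\Phi=\exp\Big(-\sum_c\beta_cp_c\Big).$$
Let $\Gamma(s)=\sum_cp_ce^{-s/\beta_c}$ and $D=4\lambda\big(\Lambda+k\ln(1+16\lambda)\big)=O(N\Lambda)$. Define $\Phi_0=1$ and
$$\Phi_j=\frac{(-1)^j}{j!}\int_{\substack{s_1,\dots,s_j\ge0\\ s_1+\dots+s_j\le D}}\Gamma(s_1)\cdots\Gamma(s_j)\,ds.$$
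Let $64B_h$ be the coefficient of $\zeta^h$ in $\sum_{j\le d}\Phi_j$. It is a real polynomial of degree at most $d$ in $p$.

If $p_c=0$, then $\Gamma$ does not involve $\zeta_c$, so $B$ is supported. Setting $\zeta_a=\zeta_b$ gives the generating function of the $ab$-line sums. In that case $\Gamma$ depends on $p_a,p_b$ only through their sum, so $B$ is balanced.

On $\Omega_4$ we have $|\Gamma|\le4$. Hence
$$|\Phi_j|\le\frac{(4D)^j}{(j!)^2}\le2^{-j}\qquad(j>d),$$
provided $C_1$ is large enough that $d\ge8\sqrt D$.

It remains to compare $\sum_{j\ge0}\Phi_j$ with $\Phi$. Expand the products, and group the integration variables that belong to type $c$ by their sum $t_c$. Everything converges absolutely. We find that $\sum_j\Phi_j$ is the mass of the set $\{\sum_ct_c\le D\}$ under the product of the following complex measures on $[0,\infty)$:
$$\mathfrak m_c=\delta_0+e^{-t/\beta_c}\sum_{j\ge1}\frac{(-p_c)^jt^{j-1}}{j!\,(j-1)!}\,dt=\delta_0-e^{-t/\beta_c}\sqrt{p_c/t}\;J_1(2\sqrt{p_ct})\,dt.$$
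Here $\delta_0$ is the point mass at zero and $J_1$ is the Bessel function. The total mass of $\mathfrak m_c$ is $e^{-\beta_cp_c}$, so the product has total mass $\Phi$.

Since $|J_1(y)|\le y/2$ for $y\ge0$, the density of $\mathfrak m_c$ has modulus at most $4e^{-t/(2\lambda)}$. Therefore
$$\Big|\Phi-\sum_{j\ge0}\Phi_j\Big|\le e^{-D/(4\lambda)}\prod_c\int e^{t/(4\lambda)}\,d|\mathfrak m_c|\le e^{-D/(4\lambda)}(1+16\lambda)^k=e^{-\Lambda}.$$
Cauchy's coefficient estimate on the unit polydisc gives $\|B_h-F_h\|_{\Omega_4}\le2e^{-\Lambda}$.

**Step 3: applying Lemma 3.** On $\Delta$, the family $F$ agrees with the supported polynomials $\frac1{64}e^{-\lambda}\prod_c(\lambda p_c)^{h_c}/h_c!$, of degree at most $4N$. So we may take $F-B$ as a single term of degree $j=\max\{d,4N\}$. The hypotheses of Lemma 3 hold if $4j^{2k}e^{-\Lambda}\le\eta$.

Since $k,d=O(N)$ and $\kappa=\Omega(1)$, we have $4j^{2k}/\eta\le N^{O(k)}/\delta$. The condition therefore holds when $C_0$ is large. Algorithm 1 then gives the required faithful poll with $O(d+k)=O(\sqrt{N\Lambda})$ queries. ∎
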